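# Lower bounds for equilibrium-uniform feedback stabilization of convective Brinkman–Forchheimer extended Darcy equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the controlled convective Brinkman–Forchheimer extended Darcy (CBFeD) system
$$\partial_t y-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y+\nabla p=g_e+u,\qquad \nabla\cdot y=0,$$
on a torus of dimension $d\in\{2,3\}$. Gautam, Kinra and Mohan showed that, for $r>3$, a proportional controller stabilizes every equilibrium if the uncontrolled region is thin. We prove that the admissible thickness is $\ell=(\beta\mu^{r-2})^{1/(r-3)}$, up to constants, provided $\alpha$ and $\gamma$ are small on this scale. This proviso holds for all small $\mu$.

If the uncontrolled region contains a ball of radius $C_0\ell$, one smooth equilibrium is unstable for every proportional gain. If it contains $N+1$ disjoint balls of this radius, the overshoot is unbounded over the set of equilibria, for all bounded controls and even with $N$ additional actuators chosen for each equilibrium. Under a density condition on the control region, this actuator count is optimal up to constants. When the only actuators are Fourier modes, we find one equilibrium that defeats every bounded linear feedback with too few modes. For $r=3$ and small $\beta\mu$, the obstructions occur in arbitrarily small balls.

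## 1. Introduction

In a porous medium, the drag on a fluid grows faster than linearly with its speed. Strong drag limits the growth rate of disturbances, however hard the flow is driven, so a single controller can stabilize all steady flows at once. This article determines, up to constants, how much actuation this requires. The obstruction comes from the drag itself: a fast layer of a steady flow can hide an instability from the actuators.

### 1.1. The model

Let $\mathbb T^d=(\mathbb R/L\mathbb Z)^d$ with $d\in\{2,3\}$. Let $\mu,\beta>0$, $\alpha\ge0$, $\gamma\in\mathbb R$, $r\ge3$ and $1\le q<r$. We put
$$F(y)=\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y$$
and study
$$\partial_ty-\mu\Delta y+(y\cdot\nabla)y+F(y)+\nabla p=g_e+u,\qquad\nabla\cdot y=0.\tag{1.1}$$
Here $g_e$ is a steady force and $u$ is the control. For $r>3$, viscosity, convection and drag balance at the length and rate
$$\ell=(\beta\mu^{r-2})^{\frac1{r-3}},\qquad \kappa=\frac{\mu}{\ell^2}=\beta\Big(\frac\mu\ell\Big)^{r-1}=\beta^{-\frac2{r-3}}\mu^{-\frac{r-1}{r-3}}.\tag{1.2}$$

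### 1.2. Stabilization

An *equilibrium* is a stationary $H^2$ solution $y_e$ of (1.1) with $u=0$, for some $g_e\in L^2$. Every smooth solenoidal field is therefore an equilibrium.

The control may act freely in an open set $\Omega\subset\mathbb T^d$, which may be empty. It may also act along a finite-dimensional space $E\subset L^2(\mathbb T^d;\mathbb R^d)$ of additional actuators, whose supports are unrestricted. With $\mathcal P$ the Leray projection, the uncontrolled region and the space of control values are
$$Q=\mathbb T^d\setminus\overline\Omega,\qquad \mathbb U(\Omega,E)=\{\mathcal P(1_\Omega f+e):f\in L^2,\ e\in E\}.$$
We ask when small perturbations can be made to satisfy
$$\|y(t)-y_e\|_{L^2}\le M\|y(0)-y_e\|_{L^2},\qquad t\ge0,\tag{1.3}$$
with an *overshoot* $M$ that does not depend on $y_e$.

### 1.3. Literature survey

The starting point is the work of Gautam, Kinra and Mohan [7]. For $r>3$, they obtain exponential decay with $M=1$ in two ways. The first uses a distributed feedback $-k(y-y_e)$ with large $k$ [7, Theorem 5.1]. The second uses the proportional controller $-k1_\Omega(y-y_e)$ with $|Q|$ small [7, Appendix C], following Barbu and Lefter [5]. The thresholds in [7] do not involve $y_e$, and their necessity is not examined there. The finite-dimensional result [7, Theorem 5.2] also uses the normal cone of a finite-dimensional subspace. That part of the control is not localized, so that theorem lies outside our setting.

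Sufficient actuator counts for dissipative equations appear in [3, 4]. The count in [3], for the Schlögl model, is independent of the target. Data assimilation and local exact controllability for Brinkman–Forchheimer flows are treated in [13] and [11], respectively.

For a *given* Navier–Stokes equilibrium, Barbu and Triggiani [6] obtain local stabilization from any open set, with a count governed by the multiplicities of the unstable eigenvalues. Optimal counts for semiglobal stabilization of the Navier–Stokes equations are studied in [15]. Lauga and Bewley [12] observed, in a linear model, that stabilizability degrades when unstable adjoint modes become small at the actuator. We know of no earlier lower bound on the control region or on the number of actuators for (1.1).

We borrow the following ideas.

- The unstable planar vortex is due to Vishik [14].
- Its truncation, the treatment of viscosity as a spectral perturbation, and its bending into a long ring come from Albritton, Brué and Colombo [1].
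- Separated copies of unstable vortices were used to bound attractor dimensions from below in [10].
- A large drag coefficient imitates a solid wall in the penalization method [2].
- Testing the equation against an adjoint mode orthogonal to the actuators is the classical Fattorini–Hautus argument.

### 1.4. Difficulties and approaches

An unstable vortex in $Q$ is not enough for our purposes. The pressure couples it to the whole torus, and a controller can exploit this coupling. We must make the coupling arbitrarily weak inside a ball of fixed size, with fixed coefficients, by changing only the equilibrium.

We surround the vortex with a fast circulating layer, the *shield*, where the linearized drag $DF(y_e)$ is large. Its shear could create new instabilities. We avoid them with a tangent profile, for which the drag dominates the shear pointwise at every strength, even when $r=3$.

Outside the shield we leave a layer of fluid at rest. There both the adjoint mode and its pressure become small, so they can be cut off. The result is a compactly supported approximate adjoint mode with arbitrarily small error and a fixed lower bound on its growth rate.

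### 1.5. Novelties

Let $r>3$, and assume that $\alpha+|\gamma|(\mu/\ell)^{q-1}$ is small compared with $\kappa$ and that $\ell$ is small compared with $L$. Then the gain $\kappa$ and the uncontrolled volume $\ell^d$ produced by the energy method of [7] are optimal up to constants. If $\Omega$ also satisfies a density condition, the least number $N_*$ of additional actuators needed for (1.3) with bounded controls satisfies
$$\mathcal N(Q,C_0\ell)\le N_*\le d\,\mathcal N(Q,c_1\ell).$$
Here $\mathcal N(Q,R)$ is the largest number of disjoint open balls of radius $R$ in $Q$, taken to be $0$ if $R\ge L/2$.

Below the lower count, no finite $M$ is possible. At the upper count, a proportional controller gives $M=1$. The lower bounds are the new part, and the upper bound follows the standard arguments of [3, 4, 7].

### 1.6. Organization of the paper

Section 2 fixes the notation and Section 3 states the results. The shielded equilibria are constructed in Section 4, and the lower bounds are derived in Section 5. Appendix A contains four supporting lemmas. Appendix B proves the upper bound.

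## 2. Functional settings and operators

### 2.1. Function spaces

Let $\mathbb H$ and $\mathbb V$ be the spaces of solenoidal fields in $L^2(\mathbb T^d)$ and $H^1(\mathbb T^d)$, with no condition on the mean. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. In spectral arguments all spaces are complexified, and $(v,w)=\int v\cdot\bar w$.

The Stokes operator is $A=-\Delta$ on $D(A)=\mathbb V\cap H^2$. A *Fourier mode* is a solenoidal field $a\cos(2\pi \mathbf m\cdot x/L)+a'\sin(2\pi\mathbf m\cdot x/L)$, with $\mathbf m\in\mathbb Z^d$ and $a,a'\in\mathbb R^d$.

### 2.2. Linear operator

The linearization at a smooth equilibrium is
$$\mathcal Lz=\mathcal P\big(-\mu\Delta z+(y_e\cdot\nabla)z+(z\cdot\nabla)y_e+DF(y_e)z\big).$$
The matrix $DF$ is symmetric. Hence $\mathcal L^*=\mathcal PL^*_{y_e}$, where
$$L_Y^*\psi=-\mu\Delta\psi-(Y\cdot\nabla)\psi+\sum_j\psi_j\nabla Y_j+DF(Y)\psi .$$

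### 2.3. Nonlinear operator

The difference $z=y-y_e$ solves
$$z'+\mathcal Lz+\mathcal R(z)=u,\qquad z(0)=z_0,\tag{2.1}$$
where
$$\mathcal R(z)=\mathcal P\big((z\cdot\nabla)z+F(y_e+z)-F(y_e)-DF(y_e)z\big).$$
Since $DF$ is locally Hölder continuous, there is $\iota\in(0,1]$ such that, for solenoidal $\psi$,
$$|\langle\mathcal R(z),\psi\rangle|\le C(y_e)\|\psi\|_{W^{1,\infty}}\int_{\mathbb T^d}\big(|z|^{1+\iota}+|z|^r\big).\tag{2.2}$$

For $u\in L^1(0,T;\mathbb H)$, a *weak solution* is a distributional solution of (2.1) in
$$C([0,T];\mathbb H)\cap L^2(0,T;\mathbb V)\cap L^{r+1}(0,T;L^{r+1}).$$
As $r\ge3$, the tensor $z\otimes z$ is square integrable in space and time. Mollification in space then gives the energy equality (cf. [8])
$$\frac12\frac{d}{dt}\|z\|^2+\mu\|\nabla z\|^2+\int\big(F(y_e+z)-F(y_e)\big)\cdot z=-\int\big((z\cdot\nabla)y_e\big)\cdot z+(u,z).\tag{2.3}$$
The lower bounds do not require uniqueness of weak solutions.

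## 3. Main results

The constants $c_0\in(0,1]$ and $C_0$ below depend only on $d,r,q$. They are fixed in Section 4.

**Hypothesis 3.1.** The coefficients, the radius $R$ and the rate $\sigma$ satisfy one of the following.

- **(S)** $r>3$, $\ \alpha+|\gamma|(\mu/\ell)^{q-1}\le c_0\kappa$, $\ R=C_0\ell$ and $\sigma=c_0\kappa$.
- **(C)** $r=3$, $\ \beta\mu\le c_0$, and $R,\sigma>0$ are arbitrary.

By (1.2) and $q<r$, the conditions on the coefficients hold for all sufficiently small $\mu$ when the other coefficients are fixed.

**Theorem 3.2.** *Assume Hypothesis 3.1, and let $0\le N<\mathcal N(Q,R)$.*

*(i) For every $T>0$ there is a smooth equilibrium, supported in $Q$, with the following property. For every $G>0$ there is $\varepsilon_0>0$ such that, whenever $\dim E\le N$ and $0<\varepsilon\le\varepsilon_0$, some $z_0\in\mathbb H$ with $\|z_0\|=\varepsilon$ satisfies*
$$\max_{0\le t\le T}\|z(t)\|\ge\tfrac12e^{\sigma T}\|z_0\|.\tag{3.1}$$
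*This holds for every $\mathbb U(\Omega,E)$-valued control with $\|u\|_{L^1(0,T;\mathbb H)}\le G$, and for every corresponding weak solution.*

*(ii) For every $G\ge0$ there is a smooth equilibrium, supported in $Q$, with the following property. Let $\dim E\le N$, and let $\mathfrak F$ be a bounded linear operator on $\mathbb H$, with range in $\mathbb U(\Omega,E)$, such that $(\mathfrak Fz,z)\ge-G\|z\|^2$ for all $z$. Then $-(\mathcal L+\mathfrak F)$ has an eigenvalue with real part at least $\sigma$. Moreover, $y_e$ is Lyapunov unstable in $\mathbb H$ under the feedback $u=-\mathfrak Fz$.*

Part (i) covers open-loop controls, and all nonlinear or time-dependent feedback laws that are bounded near the equilibrium. Part (ii) places no bound on $\|\mathfrak F\|$.

The equilibrium depends on $T$ in (i) and on $G$ in (ii). Thus Theorem 3.2 does not assert that one equilibrium defeats all linear feedbacks. For Fourier actuators, this stronger statement does hold.

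**Theorem 3.3.** *Assume Hypothesis 3.1. Let $\Omega=\emptyset$, and let $n\ge1$ be an integer with $2Rn<L$. There is one smooth equilibrium such that the following statements hold for every $E$ spanned by fewer than $n^d/2$ Fourier modes.*

*(i) For all $T,G>0$, the conclusion of Theorem 3.2(i) holds, with $\varepsilon_0$ depending on $T$ and $G$.*

*(ii) The conclusion of Theorem 3.2(ii) holds for every bounded linear $\mathfrak F$ with range in $E$.*

For the converse we use the density condition
$$|\Omega\cap B(x,s)|\ge\vartheta s^d\quad\text{for all }x\in\overline\Omega,\ 0<s\le\ell,\tag{3.2}$$
where $\vartheta\in(0,1]$. A fixed Lipschitz open set, or the empty set, satisfies (3.2) with $\vartheta$ independent of $\ell\le L$. Let $\Pi_E$ be the orthogonal projection onto $E$.

**Theorem 3.4.** *Let $r>3$, $\ell\le L$ and $|\gamma|(\mu/\ell)^{q-1}\le\kappa$, and assume (3.2). There are $c_1=c_1(d,r,q,\vartheta)>0$ and a space $E$ with $\dim E\le d\,\mathcal N(Q,c_1\ell)$ such that, for $k\ge\kappa/c_1^2$, the feedback $u=-k\mathcal P(1_\Omega z+\Pi_Ez)$ gives*
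$$\|z(t)\|\le e^{-\kappa t}\|z_0\|$$
*for every equilibrium and every $z_0\in\mathbb H$.*

*If $|\mathbb T^d\setminus\Omega|\le(c_1\ell)^d$, with $c_1$ taken for $\vartheta=1$, then (3.2) is not needed and $E=\{0\}$ works. If $\Omega=\emptyset$, one may instead use at most $C(d,r,q)(L/\ell)^d$ Fourier modes.*

We say that *$N$ actuators suffice* if there is $M$ with the following property. For every equilibrium there are a space $E$ with $\dim E\le N$ and a number $G'$ such that every sufficiently small $z_0$ admits a $\mathbb U(\Omega,E)$-valued control with $\|u(t)\|\le G'$, and a weak solution satisfying (1.3). Let $N_*$ be the least such $N$, or $\infty$ if there is none.

**Corollary 3.5.** *In (a)–(c), assume (S) and $2C_0\ell<L$.*

*(a) If (3.2) holds, then $\mathcal N(Q,C_0\ell)\le N_*\le d\,\mathcal N(Q,c_1\ell)$. In particular, for a fixed Lipschitz or empty $\Omega$ with $Q\neq\emptyset$,*
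$$N_*\asymp|Q|\,\beta^{-\frac d{r-3}}\mu^{-\frac{d(r-2)}{r-3}}\qquad\text{as }\mu\to0.$$

*(b) If $Q$ contains a ball of radius $C_0\ell$, then one smooth equilibrium is unstable under $u=-k\mathcal P(1_\Omega z)$ for all $k\ge0$.*

*(c) If $k\ge0$ and $k+\alpha+|\gamma|(\mu/\ell)^{q-1}\le c_0\kappa$, then some smooth equilibrium is unstable under the distributed feedback $u=-kz$.*

*(d) If $r=3$, $\beta\mu\le c_0$ and $Q\ne\emptyset$, then $N_*=\infty$ and the conclusion of (b) holds.*

*Proof.* For the lower bound in (a), apply Theorem 3.2(i) with $e^{\sigma T}>2M$, and then take $G=TG'$. The upper bound is Theorem 3.4.

Part (b) is Theorem 3.2(ii) with $N=G=0$. Part (c) is Theorem 3.3(ii) with $\alpha$ replaced by $\alpha+k$, $n=1$ and $E=\{0\}$. For (d), argue as in (a) and (b), and note that $\mathcal N(Q,R)\to\infty$ as $R\to0$. ∎

Part (d) shows that the assumption $2\beta\mu>1$ made for $r=3$ in [7, Appendix C] can be relaxed by at most a constant factor, in both dimensions.

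## 4. Shielded unstable equilibria

All the lower bounds rest on the following construction in the ball $B_R\subset\mathbb R^d$.

**Proposition 4.1.** *Assume Hypothesis 3.1. There is $\Lambda>0$ such that for every $\delta>0$ one can find*

- *a real solenoidal field $Y\in C_c^\infty(B_R)$,*
- *a complex solenoidal field $\psi\in H^2\cap W^{1,\infty}$ with $\|\psi\|=1$, and a function $P\in H^1$, both compactly supported in $B_R$,*
- *a number $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda\ge2\sigma$ and $|\lambda|\le\Lambda$,*

*such that*
$$\operatorname{Re}\big[\big((v\cdot\nabla)Y(x)+DF(Y(x))v\big)\cdot\bar v\big]\ge-\Lambda|v|^2\qquad(x\in\mathbb R^d,\ v\in\mathbb C^d),\tag{4.1}$$
$$\|\bar\lambda\psi+L_Y^*\psi+\nabla P\|\le\delta.\tag{4.2}$$

*Proof.* In Steps 1–5 we assume
$$\mu=1,\qquad0<\beta\le1,\qquad\alpha+q|\gamma|\le\beta/4,\tag{4.3}$$
with $\beta$ small. Step 6 rescales to the general case. Since $|y|^{q-1}\le1+|y|^{r-1}$, condition (4.3) gives
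$$DF(y)\ge\Big(\frac{3\beta}4|y|^{r-1}-\frac\beta4\Big)I,\qquad|DF(y)|\le C\beta(1+|y|^{r-1}).\tag{4.4}$$

**Step 1.** *Coordinates.* Let $b\in(0,1]$, to be chosen in Step 2, and let $D=\{\xi\in\mathbb R^2:b|\xi|<8\}$.

If $d=2$, put $\xi=x$, $\tau=0$ and $\mathcal D=D$. If $d=3$, put
$$\tau=b/16,\qquad\rho=(x_1^2+x_2^2)^{1/2},\qquad\xi=(\rho-\tau^{-1},x_3),$$
and let $\mathcal D$ be the solid torus $\{x:\xi\in D\}$. In that case we identify a field $w=(w_1,w_2)$ on $D$ with the axisymmetric field $w_1e_\rho+w_2e_3$ on $\mathcal D$.

In both cases $\mathcal D\subset B_{24/b}$, and $h=1+\tau\xi_1$ lies in $[1/2,3/2]$ on $D$. Volume in $\mathcal D$ is a constant multiple of $h\,d\xi$. Moreover,
$$\operatorname{div}_xw=h^{-1}\operatorname{div}_\xi(hw),\qquad(v\cdot\nabla_x)w=(v\cdot\nabla_\xi)w,$$
$$\nabla_xw:\nabla_x\bar v=\nabla_\xi w:\nabla_\xi\bar v+\tau^2h^{-2}w_1\bar v_1 .$$
We work with
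$$V=\{w\in H_0^1(D;\mathbb C^2):\operatorname{div}(hw)=0\},\qquad(w,v)_h=\int_Dw\cdot\bar v\,h\,d\xi.$$

**Step 2.** *The shield.* Fix $\chi\in C_c^\infty((1,6);[0,1])$ that equals $1$ exactly on $[3,4]$. For $0<\theta<\pi/2$ define
$$g_\theta(\xi)=\tan\big(\theta\chi(b|\xi|)\big),\qquad W_\theta=\frac{g_\theta}{h}\,\frac{\xi^\perp}{|\xi|}.$$
The field $W_\theta$ is smooth, solenoidal and compactly supported in $\mathcal D$.

We have $|\nabla g_\theta|\le Cb(1+g_\theta^2)$, and $|\xi|^{-1}\le b$ on the support of $g_\theta$. Also $\tau\le b$ and $g_\theta\le\frac32|W_\theta|$. Since $r\ge3$, it follows that
$$|\nabla_xW_\theta|\le C_*b\,(1+|W_\theta|^{r-1})\tag{4.5}$$
with an absolute constant $C_*\ge1$. We choose $b=\beta/(4C_*)$. Then (4.4) and (4.5) give, for every $\theta$ and every $v\in\mathbb C^d$,
$$\operatorname{Re}\big[\big((v\cdot\nabla_x)W_\theta+DF(W_\theta)v\big)\cdot\bar v\big]\ge\Big(\frac\beta2|W_\theta|^{r-1}-\frac12\Big)|v|^2.\tag{4.6}$$

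Let $U,\lambda_0,w_0$ be given by Lemma A.2, and let $B_0$ be a disc centred at $0$ that contains $\operatorname{supp}U$. For small $\beta$ we have $B_0\subset\{b|\xi|<1\}$. Put
$$\widetilde U=U/h,\qquad Y_\theta=\widetilde U+W_\theta.$$
The two summands are solenoidal in $\mathcal D$ and have disjoint supports. By (4.6), $Y_\theta$ satisfies (4.1) with a constant independent of $\theta$.

**Step 3.** *The instability survives at every strength of the shield.* The sesquilinear form of the linearization at $Y_\theta$, restricted to $V$, is $a_0+a_1$, where
$$a_0(w,v)=\int_D\Big[\nabla w:\nabla\bar v+\frac{\tau^2}{h^2}w_1\bar v_1+\big((W_\theta\cdot\nabla)w+(w\cdot\nabla)W_\theta+DF(W_\theta)w\big)\cdot\bar v\Big]h\,d\xi,$$
$$a_1(f,v)=\int_{B_0}\Big[-f\cdot(\widetilde U\cdot\nabla)\bar v+\big((f\cdot\nabla)\widetilde U+(DF(\widetilde U)-DF(0))f\big)\cdot\bar v\Big]h\,d\xi .$$
By (4.6) and $\operatorname{div}(hW_\theta)=0$,
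$$\operatorname{Re}a_0(w,w)\ge\int_D\Big(|\nabla w|^2+\frac\beta2|W_\theta|^{r-1}|w|^2-\frac12|w|^2\Big)h\,d\xi.\tag{4.7}$$
Also, with $C$ independent of $\alpha,\beta,\gamma,\theta$,
$$|a_1(f,v)|\le C\|f\|_{L^2(B_0)}\|v\|_{H^1}.\tag{4.8}$$

For $\operatorname{Re}\lambda>1$ and $f\in L^2(B_0)$, the Lax–Milgram theorem gives a unique $w\in V$ with
$$\lambda(w,v)_h+a_0(w,v)=a_1(f,v)\qquad(v\in V).\tag{4.9}$$
It satisfies $\|w\|_{H^1}\le C\|f\|$, uniformly in the parameters. Thus $\mathcal T(\lambda)f=w|_{B_0}$ defines a uniformly bounded holomorphic family of compact operators on $L^2(B_0)$.

Define $\mathcal T_\infty(\lambda)$ in the same way with $D=\mathbb R^2$, $h=1$, $\tau=0$, $W_\theta=0$ and $F=0$. By Lemma A.2, $I+\mathcal T_\infty(\lambda_0)$ annihilates $w_0|_{B_0}$. This restriction is nonzero, since otherwise $\lambda_0w_0-\Delta w_0=0$ and so $w_0=0$. On the other hand, $\|\mathcal T_\infty(\lambda)\|\le C\lambda^{-1/2}$ for large real $\lambda$, so $I+\mathcal T_\infty(\lambda)$ is then invertible.

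Consider any sequence of parameters satisfying (4.3), with $\beta_j\to0$ and arbitrary $\theta_j$. We claim that $\mathcal T_j(\lambda)\to\mathcal T_\infty(\lambda)$ in norm.

Let $f_j\rightharpoonup f$ in $L^2(B_0)$. The solutions $w_j$ of (4.9), extended by zero, are bounded in $H^1(\mathbb R^2)$. Every weak limit $w$ is solenoidal, because $h_j\to1$ in $C^\infty_{\rm loc}$. For solenoidal $\phi\in C_c^\infty(\mathbb R^2)$, test (4.9) with $\phi/h_j$. For large $j$ the shield vanishes on $\operatorname{supp}\phi$, and the terms containing $DF$ tend to zero by (4.4). Hence $w$ solves the limiting problem. Rellich's theorem gives $\mathcal T_j(\lambda)f_j\to\mathcal T_\infty(\lambda)f$ strongly. Since $\mathcal T_\infty(\lambda)$ is compact, the claim follows.

Lemma A.1, applied along such sequences, yields $\beta_0=\beta_0(d,r,q)\in(0,1]$ with the following property. Under (4.3) with $\beta\le\beta_0$, for **every** $\theta$ there is $\lambda_\theta$ such that
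$$|\lambda_\theta-\lambda_0|\le1,\qquad\ker(I+\mathcal T(\lambda_\theta))\ne\{0\}.$$
In particular, $\operatorname{Re}\lambda_\theta\ge2$.

By (4.9), the form $\lambda_\theta(\cdot,\cdot)_h+a_0+a_1$ is degenerate on $V$. It is a compact perturbation of a coercive form. The Fredholm alternative therefore gives $\psi_\theta\in V$ with $\|\psi_\theta\|_h=1$ and
$$\lambda_\theta(v,\psi_\theta)_h+a_0(v,\psi_\theta)+a_1(v,\psi_\theta)=0\qquad(v\in V).\tag{4.10}$$

**Step 4.** *The adjoint mode becomes small outside the shield.* Now fix the coefficients, with $\beta\le\beta_0$, and let $\theta\uparrow\pi/2$. The functions $m_\theta=(1+g_\theta^{r-1})^{1/2}$ increase to a limit $m_*$. This limit is infinite exactly on the annulus $Z=\{3\le b|\xi|\le4\}$. Put $O=\{4<b|\xi|<8\}$.

Taking $v=\psi_\theta$ in (4.10) and using (4.7)–(4.8), we obtain
$$\|\psi_\theta\|_{H^1}+\|m_\theta\psi_\theta\|\le C,$$
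with $C$ independent of $\theta$. Along a sequence, $\psi_\theta\to\psi_*$ weakly in $V$, strongly in $L^2$ and almost everywhere. By Fatou's lemma, $\psi_*=0$ a.e. in $Z$ and $m_*\psi_*\in L^2(O)$.

The field $v=1_O\psi_*$ belongs to $V$. Indeed, it is the product of $\psi_*$ with a smooth cutoff whose gradient is supported in $Z$.

Put $e_\theta=\psi_\theta-\psi_*$. The functions $m_\theta|e_\theta|$ are bounded in $L^2(O)$ and tend to zero a.e., so they tend to zero weakly in $L^2(O)$. By (4.4), (4.5) and $r\ge3$,
$$|W_\theta|\le Cm_\theta,\qquad|\nabla W_\theta|+|DF(W_\theta)|\le Cm_\theta^2.$$
The terms of $a_0(v,e_\theta)$ that contain $W_\theta$ are therefore bounded by
$$C\int_O\big(|\nabla v|+m_*|v|\big)\,m_\theta|e_\theta|\,d\xi\longrightarrow0.$$
The other terms tend to zero by weak convergence in $V$.

Moreover, $a_0(v,\psi_*)=a_0(v,v)$ and $a_1(v,\psi_\theta)=0$. So (4.10) and (4.7) give
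$$0=\operatorname{Re}\big[\lambda_\theta\|v\|_h^2+a_0(v,v)\big]+o(1)\ge\tfrac32\|v\|_h^2+o(1).$$
Thus $v=0$, that is,
$$\psi_\theta\to0\quad\text{in }L^2(O).\tag{4.11}$$

**Step 5.** *Cutting off in the layer at rest.* By (4.10), the distribution $\bar\lambda_\theta\psi_\theta+L^*_{Y_\theta}\psi_\theta$ annihilates all smooth solenoidal test fields in $\mathcal D$. To see this for $d=3$, average the test field over the rotations about the $x_3$-axis and the reflections in planes through that axis. The pairing is unchanged, and the averaged field lies in $V$.

By de Rham's theorem, there is $P_\theta$ with
$$\bar\lambda_\theta\psi_\theta+L^*_{Y_\theta}\psi_\theta+\nabla P_\theta=0\quad\text{in }\mathcal D.\tag{4.12}$$
For each $\theta$ the coefficients are bounded. Interior Stokes regularity, applied in $L^2$ and then in $L^6$, gives $\psi_\theta\in W^{2,6}_{\rm loc}$ and $P_\theta\in W^{1,6}_{\rm loc}$.

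Let $\mathcal A$ be the part of $\mathcal D$ where $6<b|\xi|<8$. It is connected. There $Y_\theta=0$ and $DF(0)=cI$ for a constant $c$. Hence $P_\theta$ is harmonic in $\mathcal A$, and
$$\Delta(\bar\lambda_\theta+c-\Delta)\psi_\theta=0\quad\text{in }\mathcal A.$$
The numbers $\lambda_\theta$ are bounded, so interior elliptic estimates and (4.11) give $\psi_\theta\to0$ in $C^\infty_{\rm loc}(\mathcal A)$.

Write $h\psi_\theta=\nabla^\perp\Phi_\theta$ in the disc $D$. After subtracting constants, and using (4.12) for the pressure, we also have $P_\theta,\Phi_\theta\to0$ in $C^\infty_{\rm loc}(\mathcal A)$.

Choose $\eta\in C_c^\infty(D)$ equal to $1$ on $\{b|\xi|\le7\}$, and set
$$\psi=h^{-1}\nabla^\perp(\eta\Phi_\theta),\qquad P=\eta P_\theta.$$
These are compactly supported in $\mathcal D$. The field $\psi$ is solenoidal, and $\|\psi\|_h\to1$. The residual $\bar\lambda_\theta\psi+L^*_{Y_\theta}\psi+\nabla P$ is supported in a fixed compact subset of $\mathcal A$ and tends to zero uniformly.

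After normalizing $\psi$, we obtain the proposition under (4.3) with $\beta\le\beta_0$. The radius is $24/b=96C_*/\beta$, and $\operatorname{Re}\lambda\ge2$.

**Step 6.** *Scaling.* For $s>0$, put $Y(x)=(\mu/s)\widehat Y(x/s)$ and $\lambda=\mu s^{-2}\widehat\lambda$. This reduces the problem to viscosity $1$ and the coefficients
$$\widehat\alpha=\alpha s^2/\mu,\qquad\widehat\beta=\beta\mu^{r-2}s^{3-r},\qquad\widehat\gamma=\gamma\mu^{q-2}s^{3-q}.$$

In case (S), put
$$J=\beta_0^{-1/(r-3)}\ge1,\qquad s=J\ell,\qquad c_0=\frac{\beta_0}{4qJ^2},\qquad C_0=\frac{96C_*J}{\beta_0}.$$
Then $\widehat\beta=\beta_0$ and $\widehat\alpha+q|\widehat\gamma|\le qJ^2c_0=\beta_0/4$. The radius is $C_0\ell$, and $\operatorname{Re}\lambda\ge2\kappa/J^2\ge2\sigma$.

In case (C), put $c_0=\beta_0$. Now $\widehat\beta=\beta\mu\le\beta_0$ does not depend on $s$. As $s\to0$, we have $\widehat\alpha,\widehat\gamma\to0$ because $q<3$. The radius tends to zero and $\operatorname{Re}\lambda\ge2\mu s^{-2}\to\infty$. Any sufficiently small $s$ therefore works. ∎

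## 5. Instability

### 5.1. Localized controllers with finitely many additional actuators

*Proof of Theorem 3.2.*

**Step 1.** *A mode that the control does not reach.* Given $\delta>0$, translate the fields of Proposition 4.1 into $N+1$ disjoint balls in $Q$. Call the copies $Y^j$ and $\psi^j$, and put $y_e=\sum_jY^j$. By (4.1),
$$\operatorname{Re}\langle\mathcal Lv,v\rangle\ge\mu\|\nabla v\|^2-\Lambda\|v\|^2\qquad(v\in\mathbb V).\tag{5.1}$$

If $\dim E\le N$, some unit vector $\Psi\in\operatorname{span}\{\psi^j\}$ is orthogonal to $E$. It is solenoidal and vanishes in $\Omega$. The residuals (4.2) of the copies have disjoint supports. Hence
$$\Psi\perp\mathbb U(\Omega,E),\qquad\|(\mathcal L^*+\bar\lambda)\Psi\|\le\delta.\tag{5.2}$$
The norm $\|\Psi\|_{W^{1,\infty}}$ is bounded independently of $E$.

**Step 2.** *Proof of (i).* Choose $\delta=e^{-\sigma T}/(8T)$, which fixes $y_e$. One of $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$ has norm at least $1/\sqrt2$. Let $z_0$ be its multiple of norm $\varepsilon$. Then $|(z_0,\Psi)|\ge\varepsilon/\sqrt2$.

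Suppose that, for an admissible control,
$$m:=\max_{[0,T]}\|z\|<\tfrac12e^{\sigma T}\varepsilon .$$
By decreasing $\varepsilon_0$ we may assume $m\le1$. Below, $C$ may depend on $y_e$, $T$ and $G$, but not on $E$, $\varepsilon$ or $u$.

Since $y_e$ is bounded,
$$\big(F(y_e+z)-F(y_e)\big)\cdot z\ge\tfrac\beta2|z|^{r+1}-C|z|^2.$$
So (2.3) yields $\int_0^T\!\int|z|^{r+1}\le C(m^2+Gm)\le Cm$. By Hölder's inequality,
$$\int_0^T\!\!\int|z|^r\le\Big(\int_0^T\!\!\int|z|^2\Big)^{\frac1{r-1}}\Big(\int_0^T\!\!\int|z|^{r+1}\Big)^{\frac{r-2}{r-1}}\le Cm^{\frac r{r-1}}.$$
For small $\varepsilon_0$, estimate (2.2) now gives
$$\int_0^T|\langle\mathcal R(z),\Psi\rangle|\,dt\le C\big(m^{\iota}+m^{\frac1{r-1}}\big)m\le\tfrac18e^{-\sigma T}m.$$

Let $a(t)=(z(t),\Psi)$. By (5.2) the control drops out of the equation for $a$, and
$$|a'-\lambda a|\le\delta\|z\|+|\langle\mathcal R(z),\Psi\rangle|.$$
Integrating $(e^{-\lambda t}a)'$ and using $\operatorname{Re}\lambda\ge\sigma$, we find
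$$\frac\varepsilon{\sqrt2}\le|a(0)|\le e^{-\sigma T}m+\delta Tm+\tfrac18e^{-\sigma T}m=\tfrac54e^{-\sigma T}m<\tfrac58\varepsilon.$$
This contradiction proves (3.1).

**Step 3.** *Proof of (ii).* Let $\delta$ be the number $\delta_0$ of Lemma A.3 for $H_0=\mathbb H$ and $\Lambda'=\Lambda+G$. This choice is possible because $\Lambda$ does not depend on $\delta$.

By (5.1), the operator $\mathcal M=\mathcal L+\mathfrak F$ satisfies (A.1). By (5.2), $\mathfrak F^*\Psi=0$, and so $\|(\mathcal M^*+\bar\lambda)\Psi\|\le\delta$. Lemma A.3 gives an eigenvalue of $-\mathcal M$ within distance $\sigma$ of $\lambda$. Its real part is at least $\sigma$. Lemma A.4 gives the nonlinear instability. ∎

### 5.2. Controllers spanned by Fourier modes

*Proof of Theorem 3.3.* With $Y$ and $\psi$ from Proposition 4.1, put
$$y_e=\sum_{\mathbf j\in(\mathbb Z/n\mathbb Z)^d}Y(\cdot-L\mathbf j/n).$$
The copies lie in disjoint balls, and (5.1) holds.

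For $\mathbf m\in(\mathbb Z/n\mathbb Z)^d$, let $\mathbb H_{\mathbf m}$ consist of the fields in $\mathbb H$ whose wave vectors are congruent to $\mathbf m$ modulo $n$. These $n^d$ spaces are mutually orthogonal. They are invariant under $\mathcal L$ and $\mathcal L^*$, because $y_e$ has period $L/n$. The unit vector
$$\Psi_{\mathbf m}=n^{-d/2}\sum_{\mathbf j}e^{2\pi i\,\mathbf m\cdot\mathbf j/n}\,\psi(\cdot-L\mathbf j/n)$$
lies in $\mathbb H_{\mathbf m}$ and satisfies $\|(\mathcal L^*+\bar\lambda)\Psi_{\mathbf m}\|\le\delta$.

Fix $\delta$ so small that Lemma A.3 applies in each $\mathbb H_{\mathbf m}$. Together with the Fredholm alternative, it gives unit vectors $\phi_{\mathbf m}\in\mathbb H_{\mathbf m}$ with
$$\mathcal L^*\phi_{\mathbf m}=-\bar\lambda_{\mathbf m}\phi_{\mathbf m},\qquad\operatorname{Re}\lambda_{\mathbf m}\ge\sigma.$$
By Stokes regularity, $\phi_{\mathbf m}\in W^{1,\infty}$.

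Each Fourier mode lies in some $\mathbb H_{\mathbf m}+\mathbb H_{-\mathbf m}$. If $E$ is spanned by fewer than $n^d/2$ modes, then some $\mathbb H_{\mathbf m}$ is orthogonal to $E$. For this $\mathbf m$, (5.2) holds with $\Psi=\phi_{\mathbf m}$, $\lambda=\lambda_{\mathbf m}$ and zero residual.

Step 2 above then applies for every $T$, which proves (i). For (ii), we have $\mathfrak F^*\phi_{\mathbf m}=0$. Thus $\lambda_{\mathbf m}$ is an eigenvalue of $-(\mathcal L+\mathfrak F)$, and Lemma A.4 applies. ∎

## Appendix A. Supporting results

The first lemma is a standard operator version of Hurwitz's theorem.

**Lemma A.1.** *Let $\mathcal T_j$ and $\mathcal T$ be holomorphic families of compact operators on a Hilbert space, defined on a connected open subset of $\mathbb C$. Assume that they are locally uniformly bounded, and that $\mathcal T_j(\lambda)\to\mathcal T(\lambda)$ in norm for each $\lambda$. Suppose that $I+\mathcal T(\lambda)$ is invertible for some $\lambda$, but not for $\lambda=\lambda_0$. Then, for each neighbourhood of $\lambda_0$ and all large $j$, the operator $I+\mathcal T_j(\lambda)$ has a nontrivial kernel at some point of that neighbourhood.*

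*Proof.* By Cauchy's estimates, the convergence is locally uniform. By the analytic Fredholm theorem, $I+\mathcal T$ is invertible on a small circle around $\lambda_0$. So the inverses $(I+\mathcal T_j)^{-1}$ are uniformly bounded on this circle for large $j$.

Suppose that, for infinitely many $j$, these inverses existed throughout the disc. The maximum principle would bound them at $\lambda_0$, and $I+\mathcal T(\lambda_0)$ would be invertible. This is a contradiction. ∎

We next use the following result of Vishik, in the compactly supported form of [1, Theorem 2.1, Proposition 2.2 and the proof of Corollary 2.3].

> There are a smooth compactly supported field $\overline U=\zeta(|\xi|)\xi^\perp$ on $\mathbb R^2$, a number $\lambda_*$ with $\operatorname{Re}\lambda_*>0$, an integer $m\ne0$, and a nonzero compactly supported $\omega=f(|\xi|)e^{im\varphi}\in L^2(\mathbb R^2)$ such that
> $$\lambda_*\omega+\overline U\cdot\nabla\omega+w\cdot\nabla\operatorname{curl}\overline U=0,\qquad w=\nabla^\perp\Delta^{-1}\omega.$$

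Here $\varphi$ is the polar angle.

**Lemma A.2.** *There are a real solenoidal $U\in C_c^\infty(\mathbb R^2)$, a number $\lambda_0$ with $\operatorname{Re}\lambda_0\ge3$, and a nonzero solenoidal $w_0\in H^2(\mathbb R^2;\mathbb C^2)$ such that*
$$\lambda_0w_0-\Delta w_0+\mathcal P\big((U\cdot\nabla)w_0+(w_0\cdot\nabla)U\big)=0,$$
*where $\mathcal P$ is now the Leray projection on $\mathbb R^2$.*

*Proof.* Let $X$ be the space of solenoidal $L^2$ fields whose polar components are radial functions times $e^{im\varphi}$. Each $v\in X$ equals $\nabla^\perp\phi$, where $\phi$ has the same angular dependence. A direct computation gives
$$\mathcal P\big((\overline U\cdot\nabla)v+(v\cdot\nabla)\overline U\big)=Sv+Kv,$$
where
$$Sv=\mathcal P\big(\zeta(imv+2v^\perp)\big),\qquad Kv=-im\,\mathcal P(\zeta'\phi\,e_\varphi).$$
The operator $S$ is bounded and skew-adjoint on $X$. The function $\phi$ has zero mean on centred discs, so $K$ is compact by the Poincaré inequality and Rellich's theorem.

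The vorticity $\omega$ has compact support and zero mean, so $w\in H^1\cap X$. The field $(\lambda_*+S+K)w$ lies in $L^2$ and has zero curl and divergence. It therefore vanishes.

For $\nu\ge0$ and $\operatorname{Re}\lambda>0$, the operator $\mathcal G_\nu(\lambda)=(\lambda+S-\nu\Delta)^{-1}$ on $X$ has norm at most $1/\operatorname{Re}\lambda$. For $v\in H^2\cap X$,
$$\mathcal G_\nu(\lambda)(\lambda+S)v=v+\nu\,\mathcal G_\nu(\lambda)\Delta v\to v\qquad(\nu\to0).$$
Hence $\mathcal G_\nu\to\mathcal G_0$ strongly, and $\mathcal G_\nu K\to\mathcal G_0K$ in norm.

The operator $I+\mathcal G_0(\lambda)K$ is invertible for large real $\lambda$, but not at $\lambda_*$. By Lemma A.1, for small $\nu$ there are $\lambda_\nu$ near $\lambda_*$ and $0\neq w_0\in H^2\cap X$ with
$$(\lambda_\nu+S+K-\nu\Delta)w_0=0.$$
Take $U=\overline U/\nu$ and $\lambda_0=\lambda_\nu/\nu$, with $\nu$ sufficiently small. ∎

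An approximate eigenvalue of a non-normal operator need not be near its spectrum. The next lemma shows that uniform coercivity excludes this, with no upper bound on the operator.

**Lemma A.3.** *Let $H_0$ be $\mathbb H$ or one of the spaces $\mathbb H_{\mathbf m}$, and let $V_0=H_0\cap\mathbb V$. Given $\sigma,\Lambda'>0$, there is $\delta_0>0$ with the following property. Let $\mathcal M:V_0\to V_0'$ be bounded, with*
$$\operatorname{Re}\langle\mathcal Mv,v\rangle\ge\mu\|\nabla v\|^2-\Lambda'\|v\|^2\qquad(v\in V_0).\tag{A.1}$$
*If $|\lambda|\le\Lambda'$ and $\|(\mathcal M^*+\bar\lambda)\Psi\|\le\delta_0$ for some $\Psi\in V_0$ with $\|\Psi\|=1$, then $-\mathcal M$ has an eigenvalue within distance $\sigma$ of $\lambda$.*

*Proof.* Otherwise there are counterexamples $(\mathcal M_j,\lambda_j,\Psi_j)$ whose residuals tend to zero, with $\lambda_j\to\lambda_\infty$. Put $\Gamma=\Lambda'+\mu$. By the Lax–Milgram theorem, $\mathcal G_j=(\Gamma+\mathcal M_j)^{-1}$ maps $V_0'$ to $V_0$ with norm at most $1/\mu$.

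Let $P_l$ be the truncation to wave vectors of length at most $l$. Then, in the operator norm on $H_0$,
$$\|\mathcal G_j-P_l\mathcal G_jP_l\|\le C/l$$
uniformly in $j$. Hence a subsequence of $\mathcal G_j$ converges in norm to a compact operator $\mathcal G$.

Since $\Psi_j=(\Gamma-\bar\lambda_j)\mathcal G_j^*\Psi_j+o(1)$, the operator $I+(\lambda-\Gamma)\mathcal G$ is not invertible at $\lambda=\lambda_\infty$. It is invertible at $\lambda=\Gamma$.

By Lemma A.1, for large $j$ there are $w_j\ne0$ and $\lambda_j'$ with $|\lambda_j'-\lambda_\infty|<\sigma/2$ and $w_j=(\Gamma-\lambda_j')\mathcal G_jw_j$. This means $-\mathcal M_jw_j=\lambda_j'w_j$, a contradiction. ∎

**Lemma A.4.** *Let $y_e$ be smooth, and let $\mathfrak F$ be a bounded linear operator on $\mathbb H$. Suppose that $-(\mathcal L+\mathfrak F)$ has an eigenvalue with positive real part. Then there are $\varepsilon_1>0$, solutions $z_j$ of (2.1) with $u=-\mathfrak Fz_j$, and times $t_j$ such that $\|z_j(0)\|\to0$ and $\|z_j(t_j)\|\ge\varepsilon_1$.*

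*Proof.* We use the principle of linearized instability [9, Theorem 5.1.3]. It states that the zero solution of $z'+\mathcal Mz+\mathcal R(z)=0$ is unstable in a fractional power space $X^s$, $s<1$, under the following conditions:

- $\mathcal M$ is a sectorial operator, defining the spaces $X^s$, plus a bounded operator $X^s\to X^0$;
- the part of the spectrum of $\mathcal M$ in $\{\operatorname{Re}\lambda<0\}$ is a nonempty spectral set;
- $\mathcal R:X^s\to X^0$ vanishes at $0$, and its Lipschitz constant on a ball about $0$ tends to zero with the radius.

Take $X^s=D((I+A)^s)$ with $s=4/5$, so that $X^s\subset L^\infty\cap H^1$. The conditions hold because $\mathcal M=\mathcal L+\mathfrak F$ is a lower-order perturbation of $\mu A$ with compact resolvent, and $DF$ is continuous.

We obtain $\varepsilon'>0$ and solutions with $z_j(0)\to0$ in $X^{4/5}$, whose norms in this space first reach $\varepsilon'$ at times $t_j$. By continuous dependence, $t_j\to\infty$. Variation of constants on $[t_j-1,t_j]$ bounds $z_j(t_j)$ uniformly in $X^{9/10}$. Interpolation then gives $\varepsilon'\le C\|z_j(t_j)\|^{1/9}$. ∎

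## Appendix B. Proportional controllers

*Proof of Theorem 3.4.* The closed loop has a weak solution by [7, Theorem 3.3], which covers every bounded linear feedback when $r>3$.

**Step 1.** *Energy estimate.* Let $S=\max\{|y_e|,|y_e+z|\}$. We have
$$\big(F(y_e+z)-F(y_e)\big)\cdot z\ge\Big(\frac\beta2S^{r-1}-q|\gamma|S^{q-1}\Big)|z|^2.$$
Integration by parts and Young's inequality give
$$\Big|\int\big((z\cdot\nabla)y_e\big)\cdot z\Big|\le\frac\mu2\|\nabla z\|^2+\frac1{2\mu}\int S^2|z|^2.$$
Writing $S=s\mu/\ell$ and using (1.2), we deduce from (2.3) that
$$\frac12\frac d{dt}\|z\|^2+\frac\mu2\|\nabla z\|^2+k\|1_\Omega z\|^2+k\|\Pi_Ez\|^2\le C_1\kappa\|z\|^2,\tag{B.1}$$
where $C_1=\max_{s\ge0}\big(\frac12s^2+qs^{q-1}-\frac12s^{r-1}\big)<\infty$.

**Step 2.** *Choice of the actuators.* Let $c_1\le1/12$. Divide the torus into equal closed cubes of side $a\in[2c_1\ell,4c_1\ell]$. Call a cube *free* if it does not meet $\overline\Omega$. Let $E$ be spanned by the fields $1_Ie_i$, where $I$ is a free cube and $1\le i\le d$. Each free cube contains a ball of radius $c_1\ell$, so $\dim E\le d\,\mathcal N(Q,c_1\ell)$.

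Let $I^*$ be the cube concentric with $I$ of side $3a$. Put $Z_I=I$ if $I$ is free, and $Z_I=\Omega\cap I^*$ otherwise. By (3.2), $|Z_I|\ge\vartheta a^d$. The Poincaré inequality on $I^*$ gives
$$\|z\|^2_{L^2(I)}\le C(d,\vartheta)\Big(a^2\|\nabla z\|^2_{L^2(I^*)}+|Z_I|^{-1}\Big|\int_{Z_I}z\Big|^2\Big).$$
Summing over the cubes, we obtain
$$\|z\|^2\le C_2\big(a^2\|\nabla z\|^2+\|1_\Omega z\|^2+\|\Pi_Ez\|^2\big),\qquad C_2=C_2(d,\vartheta)\ge1.$$

Since $k\ge\kappa/c_1^2\ge\mu/(2a^2)$, the three dissipative terms in (B.1) add up to at least $\kappa\|z\|^2/(32C_2c_1^2)$. Choose $c_1$ so that $32C_2c_1^2(C_1+1)\le1$. Gronwall's inequality then gives $\|z(t)\|\le e^{-\kappa t}\|z_0\|$.

**Step 3.** *The two special cases.* If $|\mathbb T^d\setminus\Omega|\le(c_1\ell)^d$, then $|\Omega\cap I^*|\ge a^d$ for every cube. Step 2 applies with $Z_I=\Omega\cap I^*$, $\vartheta=1$ and $E=\{0\}$.

If $\Omega=\emptyset$, let $E$ be spanned by the Fourier modes whose Stokes eigenvalue is at most $2(C_1+1)\ell^{-2}$. Since $\ell\le L$, we have $\dim E\le C(L/\ell)^d$. As $k\ge(C_1+1)\kappa$, the dissipative terms in (B.1) are again at least $(C_1+1)\kappa\|z\|^2$. ∎
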